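# Global Convergence of Hierarchical Kernel Semi-implicit Variational Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel semi-implicit variational inference (KSIVI) fits a neural sampler to a posterior by minimizing a kernel Stein discrepancy (KSD). Its existing guarantee is convergence to a stationary point, which may be far from the posterior. In this paper, we show that its hierarchical version, HKSIVI, converges globally. For smooth dissipative targets, tilted Matérn kernels and exponentially decreasing layer weights, the $T$-layer objective is convex in the network parameters up to an arbitrarily small relative error and an additive error $T^{-2}$. Projected stochastic gradient descent therefore converges in loss. We further show that the hierarchical loss controls the Kullback–Leibler (KL) divergence of the output. For a Gaussian prior and any smooth log-likelihood with bounded derivatives, $n$ steps on an explicit network reach KL error $\tilde{\mathcal O}(T^{-1}+n^{-1/4})$, whatever the number of modes. A variant of the update extends KL convergence to the Gaussian kernel and to heavy-tailed targets.

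## 1 Introduction

Variational inference (VI) approximates a posterior by optimizing over a family of distributions. Semi-implicit variational inference (SIVI) enlarges the family by mixing an explicit conditional layer over an implicit distribution (Yin and Zhou, 2018). The marginal density is then unavailable, and training has relied on surrogate bounds, inner Markov chains (Titsias and Ruiz, 2019) or an adversarial network (Yu and Zhang, 2023).

KSIVI avoids these devices by minimizing the KSD, which has an unbiased estimator built from conditional scores (Cheng et al., 2024; Yu et al., 2026). Yu et al. (2026) prove that stochastic gradient descent (SGD) finds an approximate stationary point. They leave convergence in loss open, and note that stationary points need not correspond to the target. There is a second obstacle: a small KSD can hide a missing mode (Wenliang and Kanagawa, 2020).

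The same work introduces HKSIVI, which stacks residual Gaussian layers and attaches a KSD loss to each of them. In its experiments, HKSIVI recovers modes that single-layer methods miss. This suggests that the hierarchy changes the optimization problem as well as the variational family.

In this paper, we prove that it does. The error made by linearizing the distribution of one layer is controlled by the changes in the *earlier* layers, because the Gaussian noise regains the derivative lost in transport. The hierarchical loss measures exactly these changes. When earlier layers receive larger weights, the objective becomes nearly convex (Theorem 4.1), and SGD converges in loss with no realizability or log-concavity assumption (Theorem 4.2). The intermediate losses also bound the KL divergence of the output (Theorem 4.4). Together, these results give an end-to-end guarantee for a class of multimodal posteriors (Theorem 4.6). To our knowledge, these are the first global convergence results for gradient training of a neural semi-implicit family.

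## 2 Background

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\langle x\rangle=(1+|x|^2)^{1/2}$. The norm $\|f\|_{C^j}$ is the supremum over $\mathbb R^d$ of all derivatives of order at most $j$. The weighted Sobolev space $W^j_\nu$ has norm

$$\|\varphi\|_{j,\nu}^2=\sum_{|\alpha|\le j}\int|\partial^\alpha\varphi|^2\langle x\rangle^{-2\nu}\,dx .$$

It equals $\langle x\rangle^\nu H^j$ with equivalent norms, so Sobolev embedding gives

$$|\partial^\alpha\varphi(x)|\le C\|\varphi\|_{j,\nu}\langle x\rangle^\nu\qquad\text{for }|\alpha|<j-d/2. \tag{1}$$

The action of a measure or linear functional $e$ on $\varphi$ is written $e(\varphi)$. For a kernel $k$, we denote by $\mathcal H$ the space of vector fields with components in its reproducing kernel Hilbert space (RKHS). The notation $\tilde{\mathcal O}$ hides logarithmic factors.

### 2.1 Kernel Stein Discrepancy

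Let $p$ be a density with score $s_p=\nabla\log p$ and Stein operator $\mathcal A_pf=\nabla\cdot f+s_p\cdot f$. Define $m_p(e)\in\mathcal H$ by

$$\langle m_p(e),f\rangle_{\mathcal H}=e(\mathcal A_pf),\qquad f\in\mathcal H .$$

The map $m_p$ is linear, $m_p(p)=0$, and $\mathrm{KSD}(q\|p)=\|m_p(q)\|_{\mathcal H}$. If $q$ is the law of $x=\mu(z)+\sigma\xi$ with $\xi\sim\mathcal N(0,I)$ independent of $z$, Gaussian integration by parts gives the identity behind KSIVI:

$$m_p(q)=\mathbb E\big[k(\cdot,x)\,(s_p(x)+\xi/\sigma)\big]. \tag{2}$$

### 2.2 Hierarchical Semi-Implicit Models

We number the layers from the base to the target, reversing the convention of Yu et al. (2023, 2026). Let $p_0=\mathcal N(0,I)$ and $\ell=\log(p/p_0)$. The geometric bridge is $\pi_\lambda\propto p_0e^{\lambda\ell}$. Layer $t$ has target $p_t=\pi_{t/T}$, and we write $s_t,\mathcal A_t,m_t$ for the associated objects.

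Starting from $x_0\sim p_0$, the residual architecture of Yu et al. (2026) is

$$x_{t+1}=x_t+\bar\mu_t(x_t;\phi)+\frac{\sigma^2}{2}s_{t+1}(x_t)+\sigma\xi_{t+1},\qquad 0\le t<T, \tag{3}$$

with independent $\xi_t\sim\mathcal N(0,I)$. We fix $\sigma^2=2\gamma/T$ for an arbitrary $\gamma>0$, and write $q_t=q_t^\phi$ for the law of $x_t$.

A *velocity* of the bridge is a family of vector fields solving $\partial_\lambda\pi_\lambda+\nabla\cdot(\pi_\lambda\mathsf v_\lambda)=0$. Equivalently,

$$\mathcal A_{\pi_\lambda}\mathsf v_\lambda=\pi_\lambda(\ell)-\ell. \tag{4}$$

## 3 Discounted Hierarchical KSIVI

### 3.1 The Training Objective

HKSIVI minimizes a weighted sum of squared discrepancies and leaves the weights to the user. We choose

$$\mathcal L(\phi)=\frac1T\sum_{t=1}^T\beta_t\,\mathrm{KSD}(q_t^\phi\|p_t)^2,\qquad \beta_t=e^{-\kappa t/T}. \tag{5}$$

The discount $\kappa$ will not depend on $T$, so all weights remain within a fixed factor of one another.

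### 3.2 Practical Implementation

Draw two independent batches of $N$ trajectories, $(x_t^i)$ and $(\tilde x_t^j)$, with noise variables $(\xi_t^i)$ and $(\tilde\xi_t^j)$. By (2), the vanilla estimator of Yu et al. (2026),

$$\hat g(\phi)=\nabla_\phi\,\frac1{TN^2}\sum_{t,i,j}\beta_t\,k(x_t^i,\tilde x_t^j)\,\big(s_t(x_t^i)+\xi_t^i/\sigma\big)\cdot\big(s_t(\tilde x_t^j)+\tilde\xi_t^j/\sigma\big), \tag{6}$$

is unbiased for $\nabla\mathcal L(\phi)$. The derivative is taken through the whole trajectory.

> **Algorithm 1** (HKSIVI with projected SGD).
> **Input:** parameter set $\Phi$, initial point $\phi_0\in\Phi$, step size $\eta$, number of iterations $n$.
> For $i=0,\dots,n-1$, compute (6) from fresh samples and set $\phi_{i+1}=\mathrm{Proj}_\Phi(\phi_i-\eta\hat g(\phi_i))$.
> **Output:** $\hat\phi$ drawn uniformly from $\phi_0,\dots,\phi_{n-1}$.

## 4 Theoretical Results

### 4.1 Optimization Guarantees

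**Assumption 4.1.** The score $s_p$ is smooth, and each of its derivatives of order at least one is bounded. There are $a\in(0,1]$ and $R_0\ge1$ such that $x\cdot s_p(x)\le-a|x|^2$ for $|x|\ge R_0$.

**Assumption 4.2.** The kernel is $k(x,y)=w(x)k_0(x-y)w(y)$. Here $k_0$ is a Matérn kernel of any bandwidth whose RKHS is $H^r$, for an integer $r>d/2+5$. The tilt is $w(x)=\langle x/\varrho\rangle^b$, with $b>d/2+1$ and any $\varrho>0$.

**Assumption 4.3.** The set $\Phi$ is compact and convex with nonempty interior, and $\bar\mu_t$ is smooth in $(x,\phi)$. For all $t,x$ and $\phi,\phi'\in\Phi$,

$$\|\bar\mu_t(\cdot;\phi)\|_{C^r}\le K/T,\qquad \|\nabla_\phi\bar\mu_t(x;\phi)\|\le G,$$

$$\big|\bar\mu_t(x;\phi')-\bar\mu_t(x;\phi)-\nabla_\phi\bar\mu_t(x;\phi)(\phi'-\phi)\big|\le K/T^2 .$$

Assumption 4.1 permits any smooth landscape inside a ball. Assumption 4.2 gives $\mathcal H=(W^r_b)^d$ with equivalent norms. Untilted Matérn discrepancies cannot detect mass escaping to infinity when $d\ge3$ (Gorham and Mackey, 2017), and tilting is a standard remedy (Huggins and Mackey, 2018; Kanagawa et al., 2022).

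Assumption 4.3 covers any smooth network of the input $(t/T,\tanh x)$ whose output is initialized to zero, with all weights trained. Taking $\Phi=\{|\phi-\phi_0|\le R/T\}$ and $T\ge R$ gives $K,G$ independent of $T$. Since $K$ is arbitrary, the layers together can move the samples arbitrarily far.

In this section, $C$, $\kappa_0$ and $T_0$ depend only on $p,k,\gamma$ and $K$ unless stated otherwise.

**Theorem 4.1.** *Under Assumptions 4.1–4.3, there are $\kappa_0,T_0$ such that for all $T\ge T_0$, $\kappa>0$ and $\phi,\phi'\in\Phi$,*

$$\mathcal L(\phi')\ \ge\ \Big(1-\frac{\kappa_0}{\kappa}\Big)\mathcal L(\phi)+\langle\nabla\mathcal L(\phi),\phi'-\phi\rangle-\frac1{T^2}. \tag{7}$$

*In particular, if $\kappa>\kappa_0$, every first-order stationary point of $\mathcal L$ on $\Phi$ has loss at most $\frac{\kappa}{\kappa-\kappa_0}(\min_\Phi\mathcal L+T^{-2})$.*

**Sketch of Proof.** Let $e_t=q_t^{\phi'}-q_t^\phi$, and let $\rho_t$ be the error of its linearization at $\phi$. By solving the Stein equation, we show that the KSD is equivalent to a weighted negative Sobolev norm. In this norm, the Gaussian noise yields

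$$\|m_t(\rho_t)\|^2\le\frac{\kappa_0}T\sum_{j<t}\big(\|m_j(e_j)\|^2+T^{-2}\big).$$

Summing against $\beta_t$ gains a factor $1/\kappa$. Expanding the square in (5) then gives (7). $\square$

**Theorem 4.2.** *In the setting of Theorem 4.1, let $\kappa>\kappa_0$ and $R>0$. With a suitable step size, Algorithm 1 satisfies, for every $\phi^*\in\Phi$ with $|\phi^*-\phi_0|\le R/T$,*

$$\Big(1-\frac{\kappa_0}{\kappa}\Big)\,\mathbb E\,\mathcal L(\hat\phi)\le\mathcal L(\phi^*)+\frac1{T^2}+CGR\sqrt{\frac{1+T^2/N}{n}} .$$

The theorem needs no assumption on the moments of the iterates, and the family need not contain the target. The intermediate losses are essential, as the next result shows.

**Proposition 4.3.** *Let $d=1$ and $A>1$. There are $\gamma,c_0>0$ and an instance of Assumptions 4.1–4.3, with $K$ independent of $T$, such that for every $T$ the terminal loss $\mathrm{KSD}(q_T^\phi\|p)^2$ has a local minimum of value at least $c_0$ and a global minimum of value at most $c_0/A$.*

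The complete proofs are in Appendix A.2.

### 4.2 Statistical Guarantees

We now relate the loss to the accuracy of the output. For vector fields $v=(v_1,\dots,v_T)$, define the defect

$$\mathcal E(v)=\sum_{t=1}^T\sup_x\Big[\log\frac{p_{t-1}(x)}{p_t(x)}-\frac1T\mathcal A_tv_t(x)\Big].$$

Since $\log(p_{t-1}/p_t)=(p_t(\ell)-\ell)/T-\mathrm{KL}(p_t\|p_{t-1})$, any velocity gives $\mathcal E(v)\le0$ with $v_t=\mathsf v_{t/T}$. The next theorem does not use Assumptions 4.1–4.3.

**Theorem 4.4.** *Let $\log p\in C^2$, $\|\nabla s_p\|\le L$ and $|s_p(0)|\le L\sqrt d$, with $L\ge1$. Suppose $\bar\mu_t\in C^1$ and $|\bar\mu_t|+\|\nabla\bar\mu_t\|_F\le B/T\le1/2$ everywhere. Set $\bar\mu_T=0$. For any kernel and any $v_t$ with $v_t-T\bar\mu_t\in\mathcal H$,*

$$\mathrm{KL}(q_T\|p)\le\frac1T\sum_{t=1}^T\|v_t-T\bar\mu_t\|_{\mathcal H}\,\mathrm{KSD}(q_t\|p_t)+\mathcal E(v)+\frac{cL(d+B^2)}T,$$

*where $c$ depends only on $L\gamma$.*

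The bound involves no isoperimetric constant. Multimodality enters only through the norm and the defect of $v$.

**Corollary 4.5.** *Under Assumptions 4.1–4.3, for $T\ge T_0$ and every $\phi\in\Phi$,*

$$\mathrm{KL}(q_T^\phi\|p)\le C\big(e^{\kappa/2}\sqrt{\mathcal L(\phi)}+1/T\big).$$

It remains to give a network whose best loss is small. Fix $\zeta\in C_c^\infty((-1,1)^d)$ with $\sum_{j\in\mathbb Z^d}\zeta(x-j)=1$, and consider the one-hidden-layer model

$$\bar\mu_t(x;\phi)=\mathrm{Re}\sum_{\substack{j\in\mathbb Z^d\\|j|\le\log T}}\ \sum_{\substack{\omega\in\mathbb Z^{d+1}\\|\omega|\le T}}\phi_{j\omega}\,\frac{\zeta(x-j)\,e^{\mathrm i\omega\cdot(t/T,\,x)}}{\langle\omega\rangle^{r+d+2}},\qquad\phi_{j\omega}\in\mathbb C^d. \tag{8}$$

We take $\Phi=\{\max_{j,\omega}|\phi_{j\omega}|\le M/T\}$, so that projection is weight clipping, and start from $\phi_0=0$.

**Theorem 4.6.** *Let $\ell$ be smooth with each derivative of order at least one bounded, let Assumption 4.2 hold, and let $\gamma>0$. Fix $M$ sufficiently large, and then $\kappa\ge2\kappa_0$. For $T\ge T_0$, $N\ge T^2$ and a suitable step size, Algorithm 1 on (8) satisfies*

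$$\mathbb E\,\mathcal L(\hat\phi)\le C\Big(\frac1{T^2}+\frac{(\log T)^{d/2}}{\sqrt n}\Big),\qquad\mathbb E\,\mathrm{KL}(q_T^{\hat\phi}\|p)\le C\Big(\frac1T+\frac{(\log T)^{d/4}}{n^{1/4}}\Big),$$

*where $C$ does not depend on $T,N$ or $n$.*

The proofs are in Appendix A.3. After a linear change of variables, Theorem 4.6 covers Bayesian logistic regression with a Gaussian prior and all finite Gaussian mixtures with a common covariance. It includes the eight-mode target of Yu et al. (2026), with arbitrary mixture weights. Since $\gamma$ can be arbitrarily small, the result does not rely on mixing of the Langevin part of (3).

## 5 Related Works

Global guarantees for black-box VI mostly concern location-scale families and log-concave targets (Domke et al., 2023; Kim et al., 2023). For neural semi-implicit families, Cheng et al. (2024), Yu et al. (2026) and Wang et al. (2026) prove approximate stationarity. Yu et al. (2023) already favor the layers near the base, as a heuristic.

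For kernel objectives over measures, Korba et al. (2021) show that KSD descent can be trapped in local minima. Chizat et al. (2026) prove global convergence of kernel mean discrepancy flows for the Coulomb kernel, and local convergence for smoother Sobolev kernels. For parametric models, Kang et al. (2026) obtain global convergence under a gradient-dominance assumption. Here the corresponding inequality (7) is proved.

The estimate behind Theorem 4.1 is a tangential cone condition, a notion from nonlinear inverse problems (Hanke et al., 1995). Kaltenbacher et al. (2021) verify it locally for parabolic coefficient identification. The use of exponential weights follows the idea of Carleman convexification (Klibanov and Li, 2021). We are not aware of earlier uses of these ideas in VI.

Theorem 4.4 rests on the entropy balance for annealed dynamics with added transport (Vaikuntanathan and Jarzynski, 2008; Vargas et al., 2024). Albergo and Vanden-Eijnden (2024) use this balance to bound the KL divergence by a PDE residual. Our contribution is to bound it by the layerwise discrepancies in discrete time. The two one-step estimates in the proof are standard (Korba et al., 2020; Dalalyan, 2017).

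## 6 Extension to Gaussian Kernels and Heavy Tails

The inequality underlying Theorem 4.4 is linear in each residual map once the input distribution of that layer is fixed. This suggests training each layer directly on its own Stein witness.

Let $k(x,y)=\exp(-|x-y|^2/2l^2)$ and $\bar\mu_t=u_t/T$, with $\|u_t\|_{\mathcal H}\le R$. Start from $u_t=0$. At each iteration, draw one trajectory and set

$$u_t\leftarrow\mathrm{Proj}_{\|u\|_{\mathcal H}\le R}\Big(u_t+\eta\big[k(\cdot,x_t)s_t(x_t)+\nabla_2k(\cdot,x_t)\big]\Big),\qquad1\le t<T. \tag{9}$$

The bracket has mean $m_t(q_t)$. This is the closed-form witness of KSIVI and the Stein variational direction of Liu and Wang (2016). Our analysis is a no-regret reduction in the spirit of Ross et al. (2011).

**Theorem 6.1.** *Let $p$ be as in Theorem 4.4, $B=(1+1/l)R$ and $T\ge2B$. After $n$ iterations of (9) with a suitable step size, a uniformly chosen iterate satisfies*

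$$\mathbb E\,\mathrm{KL}(q_T\|p)\le\varepsilon_T(R)+cL(d+B^2)\Big(\frac1{\sqrt n}+\frac1T\Big),\qquad\varepsilon_T(R)=\inf_{\max_t\|v_t\|_{\mathcal H}\le R}\mathcal E(v),$$

*where $c$ depends only on $L\gamma$. If $\|\nabla s_p\|\le1/2$, then $\limsup_{R\to\infty}\sup_T\varepsilon_T(R)\le0$.*

The last condition can always be arranged by rescaling $x$. Thus (9) is consistent in KL divergence for every target whose log-density has a bounded continuous Hessian, including Student's $t$-distributions. For a given $R$, its optimization and discretization errors are linear in $d$.

## 7 Conclusion

We showed that discounting makes the HKSIVI objective nearly convex, that projected SGD converges in loss, and that the loss controls the KL divergence of the output. This answers the convergence question of Yu et al. (2026) for their hierarchical objective with tilted Matérn kernels. The terminal loss alone does not have this property.

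The analysis has limitations. The constants $C$ and $\kappa_0$ may grow very rapidly with the dimension and the barriers between modes, as may the radius $R$ needed in Theorem 6.1. The variances and the bandwidth are fixed during training. We have not proved Theorem 4.1 for the Gaussian kernel or for equal layer weights, and both cases remain open.

## A Proofs

Throughout, $h=1/T$.

### A.1 Preliminaries

Assumptions 4.1–4.3 hold in this subsection. Assumption 4.1 passes to every $\pi_\lambda$, uniformly in $\lambda\in[0,1]$. The discrete Gronwall inequality applied to (3) and its derivative gives

$$\max_t|x_t|\le C\Big(1+|x_0|+\max_t\Big|\sigma\sum_{j\le t}\xi_j\Big|\Big),\qquad\|\nabla_\phi x_t\|\le CGT. \tag{10}$$

Hence every moment of $x_t$ is bounded uniformly in $t,T,\phi$. This justifies the differentiations under expectations below.

We use an elementary solution of the divergence equation. Let $\varphi$ have zero integral and support in a cube $I^d$, and let $\theta$ be a smooth probability density supported in $I$. Put

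$$\varphi_0=\varphi,\qquad\varphi_i=\theta(x_i)\int\varphi_{i-1}\,dx_i,\qquad(U\varphi)_i=\int_{-\infty}^{x_i}(\varphi_{i-1}-\varphi_i)\,dx_i. \tag{11}$$

Since $\varphi_d=0$, we have $\nabla\cdot U\varphi=\varphi$. The field $U\varphi$ is supported in $I^d$, and $U$ is linear and bounded on each $H^j$ and $C^j$.

**Lemma A.1.** *(i) For $\lambda\in[0,1]$ and $g\in W^r_{b+1}$, there is $F$ with $\mathcal A_{\pi_\lambda}F=g-\pi_\lambda(g)$ and $\|F\|_{\mathcal H}\le C\|g\|_{r,b+1}$.*

*(ii) If $\nabla\ell$ is bounded, the bridge has a velocity on $[-1,2]\times\mathbb R^d$ that is bounded together with each of its derivatives in $(\lambda,x)$.*

*Proof.* (i) Write $\pi=\pi_\lambda$. Constants belong to $W^r_{b+1}$ and $|\pi(g)|\le C\|g\|_{r,b+1}$, so we may assume $\pi(g)=0$. For $|x|>R_0$, let

$$F_0(x)=-x\int_1^\infty g(ux)\,\frac{\pi(ux)}{\pi(x)}\,u^{d-1}\,du .$$

The identity $u^{d-1}\nabla_x\cdot[x\varphi(ux)]=\partial_u[u^d\varphi(ux)]$, applied to $\varphi=g\pi$, gives $\mathcal A_\pi F_0=g$.

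Put $z=(u^2-1)|x|^2$ and $E=\log\pi(ux)-\log\pi(x)$. Assumption 4.1 gives

$$E\le-az/2,\qquad|\nabla_xE|=|us_\pi(ux)-s_\pi(x)|\le Cz,\qquad\|\nabla_x^jE\|\le Cu^j\quad(j\ge2).$$

Since $u^2\le1+z$, all powers of $u$ and $z$ are absorbed by $e^{-az/4}$. Also $z\ge2(u-1)|x|^2$. Therefore, for $|\alpha|\le r$,

$$\frac{|\partial^\alpha F_0(x)|}{\langle x\rangle^b}\le C\int_1^\infty|x|^2e^{-a(u-1)|x|^2/2}\,\Gamma(ux)\,du,\qquad\Gamma(y)=\sum_{|\alpha'|\le r}\frac{|\partial^{\alpha'}g(y)|}{\langle y\rangle^{b+1}}. \tag{12}$$

The weight in (12) has integral $2/a$ in $u$. By Cauchy–Schwarz and the substitution $y=ux$, the squared $L^2$ norm of the left side over $|x|>R_0$ is at most

$$C\int_{|y|\ge1}\Gamma(y)^2\int_1^{|y|}\frac{|y|^2}{u^2}\,e^{-a(u-1)|y|^2/(2u^2)}\,du\,dy .$$

For $u\le2$, the inner integrand is at most $|y|^2e^{-a(u-1)|y|^2/8}$. For $u\ge2$, it is at most $Ce^{-a(u-1)/4}$, because $|y|/u\ge1$. The inner integral is thus bounded, and $F_0$ obeys the required estimate on $|x|>R_0$.

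Let $\chi$ be smooth, zero near $\{|x|\le R_0\}$ and one on $\{|x|\ge2R_0\}$. Then

$$g_1=g-\mathcal A_\pi(\chi F_0)=(1-\chi)g-\nabla\chi\cdot F_0$$

is supported in $\{|x|\le2R_0\}$. It satisfies $\pi(g_1)=0$ and $\|g_1\|_{H^r}\le C\|g\|_{r,b+1}$. Take $F=\chi F_0+U(\pi g_1)/\pi$.

(ii) Now $s_{\pi_\lambda}=-x+\lambda\nabla\ell$ satisfies Assumption 4.1 uniformly on $[-1,2]$. Apply the same construction to $g=\pi_\lambda(\ell)-\ell$. This function and each of its derivatives in $(\lambda,x)$ are $O(\langle x\rangle)$. The exponent $E$ is affine in $\lambda$, with $|\partial_\lambda E|=|\ell(ux)-\ell(x)|\le Cz$ and $\|\nabla_x^j\partial_\lambda E\|\le Cu^j$ for $j\ge1$. So (12) holds for every mixed derivative, with $b=0$ and $\Gamma$ bounded. The compactly supported correction is smooth in $(\lambda,x)$. $\square$

For a linear functional $e$, let $\|e\|_{j,\nu}^*$ be its dual norm on $W^j_\nu$, and set

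$$\|e\|_\star^2=(\|e\|^*_{r-1,b})^2+(\|e\|^*_{r,b+1})^2 .$$

**Lemma A.2.** *Let $e$ be a linear functional on $W^{r-1}_b+W^r_{b+1}$ with $\|e\|_\star<\infty$ and $e(1)=0$. Then $C^{-1}\|e\|_\star\le\|m_t(e)\|_{\mathcal H}\le C\|e\|_\star$ for all $t$.*

*Proof.* The maps $f\mapsto\nabla\cdot f$ and $f\mapsto s_t\cdot f$ are bounded from $\mathcal H$ to $W^{r-1}_b$ and $W^r_{b+1}$, respectively. This gives the upper bound.

Lemma A.1(i) and $e(1)=0$ give $\|e\|^*_{r,b+1}\le C\|m_t(e)\|_{\mathcal H}$. For $g\in W^{r-1}_b$, let $\psi=(1-\Delta)^{-1}(g/w)\in H^{r+1}$ and $f=-w\nabla\psi$. Then

$$g=\mathcal A_tf+\big(w\psi+\nabla w\cdot\nabla\psi-s_t\cdot f\big).$$

Both $\|f\|_{\mathcal H}$ and the $W^r_{b+1}$ norm of the bracket are at most $C\|g\|_{r-1,b}$. Hence $\|e\|^*_{r-1,b}\le C\|m_t(e)\|_{\mathcal H}$ as well. $\square$

From now on, $\|\cdot\|$ denotes either $\|\cdot\|_{r-1,b}$ or $\|\cdot\|_{r,b+1}$, with weight exponent $\nu$ and dual norm $\|\cdot\|^*$. In both cases, (1) controls four derivatives. Let $\Theta_t^\phi(x)=x+\bar\mu_t(x;\phi)+\gamma hs_{t+1}(x)$.

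**Lemma A.3.** *Let $T\ge T_0$.*

*(i) If $\Theta$ is a convex combination of $\Theta_t^\phi$ and $\Theta_t^{\phi'}$, then $\|\psi\circ\Theta\|\le(1+Ch)\|\psi\|$.*

*(ii) If $\psi(x)=\mathbb E\varphi(x+\sigma\xi)$, then $\|\psi\|^2+\sigma^2\|\nabla\psi\|^2\le(1+Ch)\|\varphi\|^2$.*

*Proof.* (i) We have $|\Theta(x)-x|\le Ch\langle x\rangle$, and the derivatives of $\Theta-\mathrm{id}$ of orders $1,\dots,r$ are bounded by $Ch$. For large $T$, the map $\Theta$ is therefore a diffeomorphism with $\det\nabla\Theta=1+O(h)$ and $\langle\Theta(x)\rangle\le(1+Ch)\langle x\rangle$. By the chain rule,

$$\partial^\alpha(\psi\circ\Theta)=(\partial^\alpha\psi)\circ\Theta+h\sum_{|\alpha'|\le|\alpha|}c_{\alpha\alpha'}\,(\partial^{\alpha'}\psi)\circ\Theta,$$

with $|c_{\alpha\alpha'}(x)|\le C$. A change of variables gives the claim.

(ii) We have $\sigma\nabla\psi(x)=\mathbb E[\xi\varphi(x+\sigma\xi)]$. The variables $1,\xi^{(1)},\dots,\xi^{(d)}$ are orthonormal, so Bessel's inequality gives

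$$\psi(x)^2+\sigma^2|\nabla\psi(x)|^2\le\mathbb E\,\varphi(x+\sigma\xi)^2 .$$

Apply this to each $\partial^\alpha\varphi$ and integrate against $\langle x\rangle^{-2\nu}$. Since $|\Delta\langle x\rangle^{-2\nu}|\le C\langle x\rangle^{-2\nu}$, Gaussian smoothing increases this weight by a factor of at most $1+Ch$. $\square$

### A.2 Proofs in Section 4.1

**Proof of Theorem 4.1.** Write $q_t=q_t^\phi$ and $q_t'=q_t^{\phi'}$. Define

$$e_t=q_t'-q_t,\qquad\dot q_t(\varphi)=\langle\nabla_\phi\,q_t^\phi(\varphi),\phi'-\phi\rangle,\qquad\rho_t=e_t-\dot q_t .$$

By (1) and (10), these functionals have finite $\star$-norm. They vanish on constants, and $e_0=\rho_0=0$.

**Step 1: one layer.** Fix $t$ and $\varphi$, and let $\psi(x)=\mathbb E\varphi(x+\sigma\xi)$. Write $\Theta=\Theta_t^\phi$, $\Theta'=\Theta_t^{\phi'}$ and $\dot\mu=\nabla_\phi\bar\mu_t(\cdot;\phi)(\phi'-\phi)$. Then

$$q_{t+1}(\varphi)=q_t(\psi\circ\Theta),\qquad q'_{t+1}(\varphi)=q_t'(\psi\circ\Theta'),$$

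$$\dot q_{t+1}(\varphi)=\dot q_t(\psi\circ\Theta)+q_t\big(\dot\mu\cdot(\nabla\psi)\circ\Theta\big).$$

Subtracting gives the exact decomposition

$$\rho_{t+1}(\varphi)=\rho_t(\psi\circ\Theta)+e_t(\psi\circ\Theta'-\psi\circ\Theta)+q_t\big(\psi\circ\Theta'-\psi\circ\Theta-\dot\mu\cdot(\nabla\psi)\circ\Theta\big).$$

By Lemma A.3(i), the first term is at most $(1+Ch)\|\rho_t\|^*\|\psi\|$ in absolute value. For the second term, write

$$\psi\circ\Theta'-\psi\circ\Theta=\int_0^1(\Theta'-\Theta)\cdot(\nabla\psi)\circ\big(\Theta+u(\Theta'-\Theta)\big)\,du .$$

Since $\|\Theta'-\Theta\|_{C^r}\le2Kh$, this function has norm at most $Ch\|\nabla\psi\|$.

For the third term, Taylor's formula, (1) and Assumption 4.3 bound the integrand by $Ch^2\|\psi\|\langle x\rangle^\nu$. The moments of $q_t$ are bounded. Altogether,

$$|\rho_{t+1}(\varphi)|\le\big[(1+Ch)\|\rho_t\|^*+Ch^2\big]\|\psi\|+\frac{Ch}{\sigma}\|e_t\|^*\cdot\sigma\|\nabla\psi\| .$$

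Apply Cauchy–Schwarz and Lemma A.3(ii). Using $h^2/\sigma^2=h/(2\gamma)$ and $2h^2\|\rho_t\|^*\le h(\|\rho_t\|^*)^2+h^3$, and adding the results for the two norms, we obtain

$$\|\rho_{t+1}\|_\star^2\le(1+Ch)\|\rho_t\|_\star^2+Ch\big(\|e_t\|_\star^2+h^2\big).$$

**Step 2: all layers.** Iterate this inequality, use $(1+Ch)^T\le e^C$, and apply Lemma A.2. This gives a constant $\kappa_0$ such that

$$\|m_t(\rho_t)\|_{\mathcal H}^2\le\kappa_0h\sum_{j=0}^{t-1}\big(\|m_j(e_j)\|_{\mathcal H}^2+h^2\big).$$

Equip $\mathcal H^T$ with the norm $\|f\|_\beta^2=h\sum_{t=1}^T\beta_t\|f_t\|_{\mathcal H}^2$. Let $\mathbf q,\mathbf e,\boldsymbol\rho$ have components $m_t(q_t),m_t(e_t),m_t(\rho_t)$. Since

$$h\sum_{t>j}\beta_t\le\frac{h\beta_j}{e^{\kappa h}-1}\le\frac{\beta_j}\kappa,$$

exchanging the sums gives

$$\|\boldsymbol\rho\|_\beta^2\le\frac{\kappa_0}\kappa\big(\|\mathbf e\|_\beta^2+h^2\big). \tag{13}$$

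**Step 3: the objective.** We have $\mathcal L(\phi)=\|\mathbf q\|_\beta^2$, $\mathcal L(\phi')=\|\mathbf q+\mathbf e\|_\beta^2$ and $\langle\nabla\mathcal L(\phi),\phi'-\phi\rangle=2\langle\mathbf q,\mathbf e-\boldsymbol\rho\rangle_\beta$. Therefore

$$\begin{aligned}\mathcal L(\phi')-\mathcal L(\phi)-\langle\nabla\mathcal L(\phi),\phi'-\phi\rangle&=\|\mathbf e\|_\beta^2+2\langle\mathbf q,\boldsymbol\rho\rangle_\beta\\&\ge\|\mathbf e\|_\beta^2-\frac{\kappa_0}\kappa\|\mathbf q\|_\beta^2-\frac\kappa{\kappa_0}\|\boldsymbol\rho\|_\beta^2 .\end{aligned}$$

Now (13) gives (7). At a stationary point, the inner product in (7) is nonnegative for every $\phi'\in\Phi$, which proves the last claim. $\square$

**Proof of Theorem 4.2.** By (1) and (10), $\|m_t(q_t)\|_{\mathcal H}\le C$ and $\|\nabla_\phi m_t(q_t)\|\le CGT$. Hence $|\nabla\mathcal L|\le CGT$.

The kernel and its gradient grow polynomially, and $\sigma^{-2}\le CT$. So the contribution of one pair of trajectories to (6) has second moment at most $CG^2T^4$. The estimator (6) is an average, over $N$ cyclic pairings, of means of $N$ independent contributions. Thus

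$$\mathbb E|\hat g|^2\le\Sigma^2:=CG^2T^2(1+T^2/N).$$

Projection is nonexpansive, so

$$\mathbb E|\phi_{i+1}-\phi^*|^2\le\mathbb E|\phi_i-\phi^*|^2-2\eta\,\mathbb E\langle\nabla\mathcal L(\phi_i),\phi_i-\phi^*\rangle+\eta^2\Sigma^2 .$$

Summing with $\eta=R/(T\Sigma\sqrt n)$ gives $\mathbb E\langle\nabla\mathcal L(\hat\phi),\hat\phi-\phi^*\rangle\le R\Sigma/(T\sqrt n)$. Apply (7) with $\phi=\hat\phi$ and $\phi'=\phi^*$. $\square$

**Proof of Proposition 4.3.** Fix a nonzero $g\in C_c^\infty(\mathbb R)$. Define the target by $\ell'(x)=D\tanh x+g(x+D)$, and take $\bar\mu_t\equiv\phi=\theta/T$ with $|\theta|\le2D$.

As $\gamma\to0$, the difference $x_T-x_0-\theta$ tends to zero in every moment, uniformly in $T$ and $\theta$. The terminal loss therefore converges uniformly to

$$f_D(\theta)=\big\|\mathbb E[k(\cdot,X)(\ell'(X)-\theta)]\big\|_{\mathcal H}^2,\qquad X\sim\mathcal N(\theta,1).$$

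As $D\to\infty$, we have $f_D(D)/w(D)^2\to0$. Also, locally uniformly in $\alpha$,

$$\frac{f_D(\alpha-D)}{w(D)^2}\to\mathbb E\big[k_0(Z-Z')(g(Z)-\alpha)(g(Z')-\alpha)\big],$$

where $Z,Z'\sim\mathcal N(\alpha,1)$ are independent. The limit is continuous and tends to infinity with $|\alpha|$. It is strictly positive because $k_0$ has a positive spectral density and $g$ is not constant. On a large interval, its minimum is thus positive and strictly below its endpoint values. This property survives small uniform perturbations. Choose $D$ large and then $\gamma$ small. $\square$

### A.3 Proofs in Section 4.2

**Proof of Theorem 4.4.** Let $S=d+B^2$ and $\tau=\gamma h$. Both $|s_t(x)|$ and $|\nabla\ell(x)|$ are at most $2L(\sqrt d+|x|)$. Gronwall's inequality in $L^2$ gives $\mathbb E|x_t|^2\le cS$. We split each layer into three operations.

**Step 1: transport.** The map $x\mapsto x+\bar\mu_t(x)$ is a diffeomorphism. Let $\tilde q_t$ be the law of $y_0=x_t+\bar\mu_t(x_t)$. For $\|J\|_F\le1/2$, the logarithmic series gives $|\log\det(I+J)-\operatorname{tr}J|\le\|J\|_F^2$. Hence

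$$\begin{aligned}\mathrm{KL}(\tilde q_t\|p_t)-\mathrm{KL}(q_t\|p_t)&=\mathbb E\Big[\log\frac{p_t(x_t)}{p_t(y_0)}-\log\det\big(I+\nabla\bar\mu_t(x_t)\big)\Big]\\&\le-q_t(\mathcal A_t\bar\mu_t)+LB^2h^2 .\end{aligned}$$

**Step 2: noise.** Let $y_u=y_0+us_{t+1}(x_t)+\sqrt2\,\mathsf w_u$, where $\mathsf w$ is an independent Brownian motion. Then $y_\tau\sim q_{t+1}$. Compare this process with the stationary Langevin diffusion of $p_t$. Girsanov's theorem and data processing give

$$\mathrm{KL}(q_{t+1}\|p_t)\le\mathrm{KL}(\tilde q_t\|p_t)+\frac14\int_0^\tau\mathbb E|s_{t+1}(x_t)-s_t(y_u)|^2\,du .$$

The difference of scores is at most $h|\nabla\ell(x_t)|+L|y_u-x_t|$, and $\mathbb E|y_u-x_t|^2\le cSh$. The integral is therefore at most $c\tau L^2Sh\le cLSh^2$.

**Step 3: change of target.** We have $\mathrm{KL}(q_{t+1}\|p_{t+1})=\mathrm{KL}(q_{t+1}\|p_t)+q_{t+1}(\log(p_t/p_{t+1}))$.

Sum the three steps over $t$. Since $q_0=p_0$, both $\mathrm{KL}(q_0\|p_0)$ and $q_0(\mathcal A_0\bar\mu_0)$ vanish. By the definition of $\mathcal E$,

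$$\mathrm{KL}(q_T\|p)\le\frac1T\sum_{t=1}^Tq_t\big(\mathcal A_t(v_t-T\bar\mu_t)\big)+\mathcal E(v)+\frac{cLS}T. \tag{14}$$

The theorem follows from $q_t(\mathcal A_tf)\le\|f\|_{\mathcal H}\,\mathrm{KSD}(q_t\|p_t)$. $\square$

**Proof of Corollary 4.5.** The function $\ell$ and its derivatives are $O(\langle x\rangle^2)$. Since $b>d/2+1$, we have $\ell\in W^r_{b+1}$. Lemma A.1(i) with $g=-\ell$ gives a velocity with $\|\mathsf v_\lambda\|_{\mathcal H}\le C$. Also $\|T\bar\mu_t\|_{\mathcal H}\le CK$. Apply Theorem 4.4, Cauchy–Schwarz and $\beta_t\ge e^{-\kappa}$. $\square$

**Proof of Theorem 4.6.** Assumption 4.1 holds because $s_p=-x+\nabla\ell$. At most $2^d$ windows in (8) are nonzero at any point, $\sum_\omega\langle\omega\rangle^{-d-2}$ is finite, and the model is linear in $\phi$. So Assumption 4.3 holds with $K$ and $G$ independent of $T$.

**Step 1: a comparator.** Take $\mathsf v$ from Lemma A.1(ii). For each $j$, multiply it by a translate of a fixed smooth cutoff, equal to one on $[0,1]\times(j+[-1,1]^d)$ and supported in $(-1,2)\times(j+(-2,2)^d)$. Expand the product in a $2\pi$-periodic Fourier series. Its coefficients satisfy $|a_{j\omega}|\le M_0\langle\omega\rangle^{-r-2d-3}$, uniformly in $j$. Set

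$$\phi^*_{j\omega}=\langle\omega\rangle^{r+d+2}a_{j\omega}/T .$$

For $M\ge M_0$, we have $\phi^*\in\Phi$ and $|\phi^*|\le C(\log T)^{d/2}/T$.

The error $|T\bar\mu_t(x;\phi^*)-\mathsf v_{t/T}(x)|$ is at most $C$ everywhere, and at most $Ch$ for $|x|\le\log T-\sqrt d$. The densities $p_t$ have uniformly Gaussian tails, so

$$p_t\big(\langle x\rangle^{b+1}\,|T\bar\mu_t(\cdot;\phi^*)-\mathsf v_{t/T}|\big)\le Ch. \tag{15}$$

**Step 2: its loss.** Let $\Theta=\Theta_t^{\phi^*}$ and $\psi(x)=\mathbb E\varphi(x+\sigma\xi)$. Taylor's formula with a fourth-order remainder, together with (1) and (15), gives

$$p_t(\psi\circ\Theta)=p_t(\varphi)+h\,p_t(\mathsf v_{t/T}\cdot\nabla\varphi)+\gamma h\,p_t(s_t\cdot\nabla\varphi+\Delta\varphi)+O(h^2\|\varphi\|).$$

The third term on the right vanishes by Stein's identity. By (4), the second equals $h\,\partial_\lambda\pi_\lambda(\varphi)$ at $\lambda=t/T$. Since $|\partial_\lambda^2\pi_\lambda(\varphi)|\le C\|\varphi\|$, we obtain

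$$|p_t(\psi\circ\Theta)-p_{t+1}(\varphi)|\le Ch^2\|\varphi\| .$$

With Lemma A.3, this yields

$$\|q_{t+1}^{\phi^*}-p_{t+1}\|^*\le(1+Ch)\|q_t^{\phi^*}-p_t\|^*+Ch^2 .$$

Hence $\|q_t^{\phi^*}-p_t\|_\star\le Ch$ for all $t$, and Lemma A.2 gives $\mathcal L(\phi^*)\le Ch^2$.

Theorem 4.2 with $R=C(\log T)^{d/2}$ proves the first bound. Corollary 4.5 and Jensen's inequality prove the second. $\square$

### A.4 Proof of Theorem 6.1

**Step 1: regret.** Let $S=d+B^2$. The Gaussian kernel satisfies $|f(x)|+\|\nabla f(x)\|_F\le(1+1/l)\|f\|_{\mathcal H}$, so (14) applies to every iterate.

The bracket $\hat f_t$ in (9) represents the functional $f\mapsto\mathcal A_tf(x_t)$. Thus $\mathbb E\|\hat f_t\|_{\mathcal H}^2\le c(1+1/l)^2L^2S$. For $\|v_t\|_{\mathcal H}\le R$ and $1\le t<T$, nonexpansiveness of the projection gives

$$\sum_{i<n}\big\langle\hat f_t^{(i)},v_t-u_t^{(i)}\big\rangle_{\mathcal H}\le\frac{R^2}{2\eta}+\frac\eta2\sum_{i<n}\|\hat f_t^{(i)}\|_{\mathcal H}^2 .$$

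Given the $i$-th iterate, the $i$-th summand on the left has mean $q_t^{(i)}(\mathcal A_t(v_t-u_t^{(i)}))$. After optimizing $\eta$, the expected average of these means is at most $cLB\sqrt{S/n}$. The term $t=T$ contributes at most $cLB\sqrt S/T$ to (14). Since $B\le\sqrt S$, averaging (14) and taking the infimum over $v$ proves the first claim.

**Step 2: the defect.** If $\|\nabla s_p\|\le1/2$, then $\nabla^2\ell\succeq I/2$, so $\ell$ grows quadratically. Let $\chi=\chi_0(\ell/D)$, where $\chi_0:\mathbb R\to[0,1]$ is smooth, equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. Define

$$c_\lambda=\frac{\pi_\lambda(\chi\ell)}{\pi_\lambda(\chi)}=\frac d{d\lambda}\log\int\chi\,p_0e^{\lambda\ell}\,dx .$$

This is nondecreasing in $\lambda$. By dominated convergence, $c_1/D\to0$ as $D\to\infty$, so $c_\lambda\le D$ on $[0,1]$ for large $D$.

Using (11), set $v_\lambda^\circ=U\big(\pi_\lambda\chi(c_\lambda-\ell)\big)/\pi_\lambda$. Then

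$$-\ell-\mathcal A_{\pi_\lambda}v_\lambda^\circ=-c_\lambda-(1-\chi)(\ell-c_\lambda)\le-c_\lambda-(1-\chi)(\ell-D).$$

The function $(1-\chi)(\ell-D)$ is nonnegative and grows quadratically.

The family $\{v_\lambda^\circ\}$ is compact in $C_0^1$. The space $\mathcal H$ is dense in $C^1_0$, since it contains every field whose Fourier transform is smooth and compactly supported. For each $\delta>0$, there is therefore an $R$ such that every $v_\lambda^\circ$ is within $\delta$, in $C^1$, of a field of $\mathcal H$-norm at most $R$.

This replacement changes $\mathcal A_{\pi_\lambda}v_\lambda^\circ$ by $O(\delta\langle x\rangle)$. By the quadratic growth above, the resulting supremum over $x$ is at most $-c_\lambda+o(1)$ as $\delta\to0$, uniformly in $\lambda$. The normalizing constants in $\mathcal E$ telescope to zero. Hence, for every $T$,

$$\varepsilon_T(R)\le-\frac1T\sum_{t=1}^Tc_{t/T}+o(1)\le-\int_0^1c_\lambda\,d\lambda+o(1)=\log\frac{p_0(\chi)}{p(\chi)}+o(1).$$

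Let $\delta\to0$ and then $D\to\infty$. $\square$
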